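# A Short Proof of the Oracle Property of the Uniform Adaptive LASSO Based on Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Xu and Kutner (2014) showed that their uniform adaptive LASSO selects the relevant covariates consistently over an interval of quantile levels, and that it has the same Gaussian limit as the oracle estimator. We give a short proof under their assumptions. These are independent and identically distributed uncensored data, a fixed number of bounded covariates with nonsingular second moments, Lipschitz coefficient functions, and conditional densities that are uniformly positive and Lipschitz at the quantiles of interest. We write the check loss as a quadratic plus a remainder with a small Lipschitz constant. Comparing a minimizer with three other points then gives its rate, its exact zeros and its linear representation. The only probabilistic tools are Bernstein's inequality and the central limit theorem, including its version for monotone processes on an interval. The tuning parameter need only satisfy $\lambda_n\to\infty$ and $\lambda_n=o(n^{1/2})$.

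**Keywords:** Adaptive LASSO; Convexity; Exact penalty; Oracle property; Quantile regression; Variable selection

## 1 Introduction

A covariate may act on one part of a response distribution and leave the rest unchanged. Quantile regression (Koenker and Bassett, 1978) describes such effects through the model

$$Q_Y(\tau\mid Z)=Z^T\beta_0(\tau),\qquad \tau\in\Delta=(\tau_L,\tau_U), \tag{1}$$

where $0<\tau_L<\tau_U<1$ and $Q_Y(\tau\mid Z)$ is the conditional $\tau$-quantile of $Y$. The covariate vector $Z\in\mathbb R^p$ has first component 1. A covariate is relevant if its coefficient is nonzero somewhere in $\Delta$.

To find the relevant covariates, Peng, Xu and Kutner (2014) based the adaptive LASSO weights of Zou (2006) on the supremum over $\Delta$ of a pilot estimate. Their main result, Theorem 2, is an oracle property in the sense of Fan and Li (2001) that holds uniformly in $\tau$. Their proof first obtains a preliminary rate from an eight-term decomposition, Donsker classes indexed by $(\tau,\beta)$, and a functional law of the iterated logarithm. It then analyzes approximate first-order conditions, using an equicontinuity argument from Peng and Huang (2008).

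Related theorems are available in other settings. Volgushev, Wagener and Dette (2012, Theorem 4.3) treat a sequential estimator that allows censoring and dependence. They require uniform bounds and equicontinuity for empirical processes indexed by the whole coefficient vector, which can be checked by Vapnik–Chervonenkis or bracketing theory. Zheng, Peng and He (2015) let the dimension grow and use chaining. Jacobson, Ham and Sherwood (2026) treat folded concave penalties in high dimensions by controlling the subdifferential of the loss at the oracle estimator.

The closest work in method is the convexity argument of Pollard (1991) and Hjort and Pollard (1993), which Kato (2009) extended to minimizers indexed by a parameter such as $\tau$. That argument approximates the values of the objective function. Such an approximation can show that an irrelevant coefficient is small, but a further argument is needed to show that it is zero.

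In this paper, we measure the error of the quadratic approximation by its Lipschitz constant. The penalty on the relevant coefficients also has a small Lipschitz constant, so it becomes part of the error. The penalty on the irrelevant coefficients is steeper than everything else in the objective, so it forces exact zeros. One deterministic lemma then handles the pilot, penalized and oracle estimators together. The proof needs no first-order conditions, count of zero residuals, argmin theorem or law of the iterated logarithm. It also needs no Donsker theorem with a multidimensional index.

The ingredients are classical, and our contribution is their arrangement. Lemma 1 below is a form of the uniform linearity of the quantile score (Bickel, 1975; Koenker and Portnoy, 1987; Gutenbrunner and Jurečková, 1992). We prove it by the grid and monotonicity method that goes back to Bahadur (1966). In Lemma 2, the first comparison is the usual convexity argument. The second appears in the sparsity proofs of Fan and Li (2001) and Wu and Liu (2009), and is an instance of exact penalization (Clarke, 1983).

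## 2 The Proposed Approach

### 2.1 The uniform adaptive LASSO

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, with $p$ fixed. We write $u^{(j)}$ for a component of a vector, $u^{(J)}$ for a subvector, and $\|u\|$ for the Euclidean norm. The covariates are ordered so that $\sup_{\tau\in\Delta}|\beta_0^{(j)}(\tau)|$ is positive for $2\le j\le s$ and zero for $j>s$. Put

$$W_n(\beta;\tau)=\sum_{i=1}^n\rho(Y_i-Z_i^T\beta;\tau),\qquad \rho(x;\tau)=x\{\tau-I(x<0)\}.$$

The pilot estimator $\tilde\beta_n(\tau)$ minimizes $W_n(\cdot\,;\tau)$. The oracle estimator $\hat\beta_{\rm oracle}(\tau)\in\mathbb R^s$ minimizes it with the last $p-s$ coefficients set to zero. For $\lambda_n>0$, the uniform adaptive LASSO estimator $\hat\beta_n(\tau)$ minimizes

$$W_n(\beta;\tau)+\lambda_n\sum_{j=2}^p w_{n,j}|\beta^{(j)}|,\qquad w_{n,j}=1\Big/\sup_{\tau\in\Delta}|\tilde\beta_n^{(j)}(\tau)|.$$

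We use the conventions $1/0=\infty$ and $\infty\cdot0=0$. Minimizers exist because each objective is nonnegative, convex and piecewise linear on the subspace where it is finite. The results hold for every choice of minimizers. Weak convergence refers to the supremum norm over $\Delta$, and outer probability is understood where needed.

### 2.2 Asymptotic results

Let $f_\tau(\cdot\mid z)$ be the density of $Y-Z^T\beta_0(\tau)$ given $Z=z$. Throughout, $z$ ranges over a set of probability one on which (1) holds. The following conditions are those of Peng et al. (2014).

**C1** (i) $\|z\|\le K$ for a constant $K$; (ii) $E(ZZ^T)$ is positive definite; (iii) $\beta_0$ is Lipschitz on $\Delta$.

**C2** (i) $\inf_{\tau\in\Delta,\,z}f_\tau(0\mid z)>0$; (ii) there are $A_0,\delta_1>0$ such that $|f_\tau(x\mid z)-f_\tau(0\mid z)|\le A_0|x|$ for all $\tau\in\Delta$, all $z$ and all $|x|<\delta_1$.

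Define $H(\tau)=E\{f_\tau(0\mid Z)ZZ^T\}$, and let $H_{11}(\tau)$ be its leading $s\times s$ block.

**Theorem 1**—*Under model (1) and C1–C2, if $\lambda_n=o(n^{2/3})$, then*

$$\sup_{\tau\in\Delta}\|\hat\beta_n(\tau)-\beta_0(\tau)\|=O_p(n^{-1/2}+\lambda_n/n).$$

Taking $\lambda_n=O(n^{1/2}\log\log n)$ recovers Theorem 1 of Peng et al. (2014). The main result is the following.

**Theorem 2**—*Under model (1) and C1–C2, suppose that $\lambda_n\to\infty$ and $n^{-1/2}\lambda_n\to0$.*

*i. (selection consistency)*

$$\mathrm{pr}\Big(\big\{2\le j\le p:\ \sup_{\tau\in\Delta}|\hat\beta_n^{(j)}(\tau)|=0\big\}=\{s+1,\dots,p\}\Big)\to1.$$

*ii. (weak convergence) Both $n^{1/2}(\hat\beta_n^{(1:s)}-\beta_0^{(1:s)})$ and $n^{1/2}(\hat\beta_{\rm oracle}-\beta_0^{(1:s)})$ converge weakly to the mean zero Gaussian process with covariance*

$$\Sigma_{\rm oracle}(\tau,\tau')=(\tau\wedge\tau'-\tau\tau')\,H_{11}(\tau)^{-1}E\{Z^{(1:s)}Z^{(1:s)T}\}H_{11}(\tau')^{-1}.$$

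Peng et al. (2014) assume $\lambda_n/(\log\log n)^2\to\infty$, so Theorem 2 contains their statement. We do not regard the weaker tuning condition as new in substance, since it corresponds to condition (P) of Volgushev et al. (2012). The proofs are given in full in Appendices A and B.

### 2.3 Probabilistic tools

Besides the multivariate central limit theorem, we quote two textbook results from van der Vaart and Wellner (1996).

**Bernstein's inequality** (a special case of their Lemma 2.2.9). If $X_1,\dots,X_n$ are independent, $|X_i|\le K$ and $\mathrm{pr}(X_i\ne0)\le\pi$, then for $t>0$,

$$\mathrm{pr}\Big\{\Big|\sum_{i=1}^n(X_i-EX_i)\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2nK^2\pi+4Kt/3}\Big).$$

**Central limit theorem for monotone processes** (a special case of their Example 2.11.16). Let $V_1,V_2,\dots$ be independent copies of a process on a compact interval whose paths are nondecreasing, right-continuous and bounded by a constant. Then $n^{-1/2}\sum_{i=1}^n(V_i-EV_i)$ converges weakly, in the supremum norm, to a tight Gaussian process.

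The second result is applied only to the score at the true coefficients, which involves no estimator.

## 3 Remarks

Coefficients that cross zero, or vanish on part of $\Delta$, need no special treatment. We never differentiate the penalty, and the absolute value is Lipschitz everywhere.

The proof of Theorem 2 uses the weights and the tuning parameter only through two facts: $n^{-1/2}\lambda_nw_{n,j}$ tends in probability to zero for $2\le j\le s$, and to infinity for $j>s$. It therefore also covers a data-dependent $\lambda_n$ that satisfies the two limits of Theorem 2 in probability.

We do not treat growing dimension, the BIC choice of $\lambda_n$, or the extension to censored responses stated as Theorem 3 of Peng et al. (2014).

## Appendix A: Proof of Theorem 1

Below, $n$ is large, and $C$ denotes positive constants that depend on neither $n$ nor $\tau$.

Integrating C2(ii) over $|x|<\delta_1$ gives $1\ge2\delta_1f_\tau(0\mid z)-A_0\delta_1^2$. Hence $f_\tau(x\mid z)\le C$ for $|x|<\delta_1$. Together with C1 and C2(i), this shows that the eigenvalues of every $H(\tau)$ lie in $[\kappa,1/\kappa]$ for some fixed $\kappa\in(0,1]$. By C1(iii), $\beta_0$ is bounded and extends continuously to $[\tau_L,\tau_U]$.

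Let $\mathcal G$ consist of the $2p$ functions $z\mapsto\max(\pm z^{(j)},0)$, and define

$$\xi_n(\tau)=n^{-1/2}\sum_{i=1}^nZ_i\big[\tau-I\{Y_i\le Z_i^T\beta_0(\tau)\}\big].$$

Given $Z$, the events $\{Y\le Z^T\beta_0(\tau)\}$ increase with $\tau$ and have probability $\tau$. The summands therefore have mean zero and covariance $(\tau\wedge\tau'-\tau\tau')E(ZZ^T)$. Each component of a summand is a linear combination of the bounded monotone processes $\tau g(Z_i)$ and $g(Z_i)I\{Y_i\le Z_i^T\beta_0(\tau)\}$, $g\in\mathcal G$. So $\xi_n$ is asymptotically tight by Section 2.3. The multivariate central limit theorem now gives

$$\xi_n\rightsquigarrow\mathbb G,\qquad M_n\equiv\sup_{\tau\in\Delta}\|\xi_n(\tau)\|=O_p(1), \tag{2}$$

where $\mathbb G$ is the mean zero Gaussian process with that covariance.

Define the remainder $R_{n,\tau}$ by

$$W_n\{\beta_0(\tau)+n^{-1/2}u;\tau\}-W_n\{\beta_0(\tau);\tau\}=\tfrac12u^TH(\tau)u-\xi_n(\tau)^Tu+R_{n,\tau}(u). \tag{3}$$

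**Lemma 1**—*Under model (1) and C1–C2, there are events $\Omega_n$ with $\mathrm{pr}(\Omega_n)\to1$ on which every $R_{n,\tau}$, $\tau\in\Delta$, is Lipschitz on the ball $\|u\|\le n^{1/6}$ with constant $\varepsilon_n=Cn^{-1/6}\log n$.*

*Proof.* Put $T(b)=\sum_iZ_iI(Y_i\le Z_i^Tb)$ and

$$S_\tau(h)=T\{\beta_0(\tau)+h\}-T\{\beta_0(\tau)\}-nH(\tau)h.$$

As a function of $t$, $\rho(y-t;\tau)$ is an antiderivative of $I(y\le t)-\tau$. Applying this to each observation gives, with $u_t=u+t(u'-u)$,

$$R_{n,\tau}(u')-R_{n,\tau}(u)=n^{-1/2}(u'-u)^T\int_0^1S_\tau(n^{-1/2}u_t)\,dt.$$

It thus suffices to show that, with probability tending to one,

$$\|S_\tau(h)\|\le Cn^{1/3}\log n\quad\text{for all }\tau\in\Delta\text{ and }\|h\|\le n^{-1/3}. \tag{4}$$

For the mean, C2(ii) gives

$$\|ES_\tau(h)\|=n\Big\|E\Big[Z\int_0^{Z^Th}\{f_\tau(x\mid Z)-f_\tau(0\mid Z)\}\,dx\Big]\Big\|\le Cn\|h\|^2\le Cn^{1/3}.$$

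For the fluctuation, let $T_g(b)=\sum_ig(Z_i)I(Y_i\le Z_i^Tb)$ and $D_g=T_g-ET_g$ for $g\in\mathcal G$. Call $b$ and $c$ *neighbors* if both lie within $2n^{-1/3}$ of the same $\beta_0(\tau)$. For neighbors, the density bound gives

$$\mathrm{pr}\{I(Y\le Z^Tb)\ne I(Y\le Z^Tc)\}\le C\|b-c\|. \tag{5}$$

Bernstein's inequality with $\pi=Cn^{-1/3}$ then yields

$$\mathrm{pr}\{|D_g(b)-D_g(c)|>n^{1/3}\log n\}\le2\exp\{-(\log n)^2/C\}.$$

Since $\beta_0$ is bounded, the lattice $n^{-1}\mathbb Z^p$ contains $O(n^{2p})$ pairs of neighbors. Let $\Omega_n$ be the event that $|D_g(b)-D_g(c)|\le n^{1/3}\log n$ for all these pairs and all $g\in\mathcal G$. By the union bound, $\mathrm{pr}(\Omega_n)\to1$.

The intercept lets us leave the lattice. Round any $b$ to a nearest lattice point, and then shift its first component by $\pm\lceil Kp^{1/2}\rceil/n$. This gives lattice points $b^\pm$ within $C/n$ of $b$ such that $z^Tb^-\le z^Tb\le z^Tb^+$ for all $z$. Since $g\ge0$, we have $T_g(b^-)\le T_g(b)\le T_g(b^+)$.

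Now let $b$ and $c$ lie within $n^{-1/3}$ of $\beta_0(\tau)$. Any two of $b,b^+,c,c^-$ are neighbors. By (5), replacing $b$ by $b^+$, or $c$ by $c^-$, changes $ET_g$ by at most $C$. Hence on $\Omega_n$,

$$D_g(b)-D_g(c)\le D_g(b^+)-D_g(c^-)+C\le n^{1/3}\log n+C.$$

The same bound holds with $b$ and $c$ exchanged. Take $b=\beta_0(\tau)+h$ and $c=\beta_0(\tau)$. Each component of $T$ is a difference of two of the $T_g$, so $\|S_\tau(h)-ES_\tau(h)\|\le Cn^{1/3}\log n$. This proves (4). ∎

The second lemma is deterministic.

**Lemma 2**—*Let $J\subseteq\{1,\dots,p\}$ be nonempty, let $a_j\in[0,\infty]$ for $j\notin J$, and let $\xi\in\mathbb R^p$. Let $H$ be symmetric with eigenvalues in $[\kappa,1/\kappa]$. Suppose that*

$$\Phi(u)=\tfrac12u^THu-\xi^Tu+r(u)+\sum_{j\notin J}a_j|u^{(j)}|$$

*is convex, where $r:\mathbb R^p\to\mathbb R$ is $\eta$-Lipschitz on the ball $\|u\|\le L$. Suppose also that $m\equiv2(\|\xi\|+\eta)/\kappa<L$. Then every minimizer $\hat u$ of $\Phi$ satisfies:*

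*(a) $\|\hat u\|\le m$;*

*(b) if $a_j>2m/\kappa$ for all $j\notin J$, then $\hat u^{(j)}=0$ for all $j\notin J$, and $\|\hat u^{(J)}-(H_{JJ})^{-1}\xi^{(J)}\|\le2\eta/\kappa$.*

*Proof.* Write $q(u)=\frac12u^THu-\xi^Tu$. We make three comparisons.

*With the origin.* If $\|\hat u\|>m$, choose $u$ on the segment from $0$ to $\hat u$ with $m<\|u\|\le L$. Convexity gives $\Phi(u)\le\Phi(0)$. But

$$\Phi(u)-\Phi(0)\ge\tfrac\kappa2\|u\|^2-(\|\xi\|+\eta)\|u\|>0.$$

This contradiction proves (a).

*With the truncation of $\hat u$.* Let $\bar u$ be $\hat u$ with the components outside $J$ set to zero. Both points lie in the ball of radius $m$. There $q+r$ is Lipschitz with constant $m/\kappa+\|\xi\|+\eta\le2m/\kappa$. So $\Phi(\hat u)\le\Phi(\bar u)$ implies

$$\sum_{j\notin J}a_j|\hat u^{(j)}|\le\frac{2m}{\kappa}\sum_{j\notin J}|\hat u^{(j)}|.$$

Under the hypothesis of (b), this forces $\hat u=\bar u$.

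*With the restricted minimizer of $q$.* Let $v^{(J)}=(H_{JJ})^{-1}\xi^{(J)}$, and let $v$ vanish outside $J$. Then $\|v\|\le m$. Since $\hat u$ also vanishes outside $J$, we have $q(\hat u)-q(v)=\frac12(\hat u-v)^TH(\hat u-v)$. Therefore

$$0\ge\Phi(\hat u)-\Phi(v)\ge\tfrac\kappa2\|\hat u-v\|^2-\eta\|\hat u-v\|,$$

which completes (b). ∎

We now apply the lemmas. Each of the three estimators minimizes the convex function $W_n(\beta;\tau)+n^{1/2}\sum_ja_j|\beta^{(j)}|$, with weights $a_j$ and index set $J$ as follows.

| Estimator | $J$ | Weights |
|---|---|---|
| $\tilde\beta_n$ | $\{1,\dots,p\}$ | $a_j=0$ for all $j$ |
| $\hat\beta_n$ | $\{1,\dots,s\}$ | $a_1=0$, and $a_j=n^{-1/2}\lambda_nw_{n,j}$ for $j\ge2$ |
| $\hat\beta_{\rm oracle}$, padded with zeros | $\{1,\dots,s\}$ | $a_j=0$ for $j\le s$, and $a_j=\infty$ for $j>s$ |

In each case $\beta_0^{(j)}\equiv0$ for $j\notin J$. Substitute $\beta=\beta_0(\tau)+n^{-1/2}u$. By (3), the objective becomes, up to an additive constant, the function $\Phi$ with $H=H(\tau)$, $\xi=\xi_n(\tau)$ and

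$$r(u)=R_{n,\tau}(u)+\sum_{j\in J}a_j\big|n^{1/2}\beta_0^{(j)}(\tau)+u^{(j)}\big|.$$

Put

$$\eta_n=\varepsilon_n+\sum_{j\in J}a_j,\qquad m_n=2(M_n+\eta_n)/\kappa.$$

Neither quantity depends on $\tau$. On the event $\Omega_n\cap\{m_n<n^{1/6}\}$, Lemma 2 therefore applies at all $\tau\in\Delta$ simultaneously, with $L=n^{1/6}$, $\eta=\eta_n$ and $m\le m_n$.

For the pilot, $\eta_n=\varepsilon_n$, so $m_n=O_p(1)$ by (2). Lemma 2(a) gives

$$\sup_{\tau\in\Delta}\|\tilde\beta_n(\tau)-\beta_0(\tau)\|=O_p(n^{-1/2}). \tag{6}$$

For $2\le j\le s$, it follows that $1/w_{n,j}$ converges in probability to $\sup_{\tau\in\Delta}|\beta_0^{(j)}(\tau)|>0$. For $\hat\beta_n$ we thus have

$$\eta_n=\varepsilon_n+O_p(n^{-1/2}\lambda_n),\qquad m_n=O_p(1+n^{-1/2}\lambda_n). \tag{7}$$

Since $\lambda_n=o(n^{2/3})$, we have $m_n<n^{1/6}$ with probability tending to one. Lemma 2(a) proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

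Consider $\hat\beta_n$. Since $n^{-1/2}\lambda_n\to0$, (7) gives $\eta_n=o_p(1)$ and $m_n=O_p(1)$. For $j>s$, (6) and $\lambda_n\to\infty$ give

$$a_j=\frac{\lambda_n}{n^{1/2}\sup_{\tau\in\Delta}|\tilde\beta_n^{(j)}(\tau)|}\to\infty\quad\text{in probability.}$$

With probability tending to one, Lemma 2(b) therefore applies at every $\tau\in\Delta$. It shows that $\hat\beta_n^{(j)}$ vanishes on $\Delta$ for all $j>s$, and that

$$\sup_{\tau\in\Delta}\Big\|n^{1/2}\{\hat\beta_n^{(1:s)}(\tau)-\beta_0^{(1:s)}(\tau)\}-H_{11}(\tau)^{-1}\xi_n^{(1:s)}(\tau)\Big\|\le2\eta_n/\kappa=o_p(1). \tag{8}$$

For $2\le j\le s$, Theorem 1 shows that $\sup_{\tau\in\Delta}|\hat\beta_n^{(j)}(\tau)|$ has a positive limit in probability. This proves (i).

For the oracle estimator, $\eta_n=\varepsilon_n$ and $a_j=\infty$ for $j>s$. So Lemma 2(b) gives (8) with $\hat\beta_{\rm oracle}$ in place of $\hat\beta_n^{(1:s)}$. Since $\|H_{11}(\tau)^{-1}\|\le1/\kappa$ for all $\tau$, multiplication by $H_{11}(\cdot)^{-1}$ is continuous in the supremum norm. By (2) and (8), both normalized estimators converge weakly to $H_{11}(\cdot)^{-1}\mathbb G^{(1:s)}(\cdot)$, whose covariance is $\Sigma_{\rm oracle}$. This proves (ii). ∎
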